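# Optimal Thresholding Linear Bandits with Single-Use Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the fixed-confidence sample complexity of the $\epsilon$-Thresholding Bandit Problem (TBP) in linear bandits when each arm can be pulled only once, a question raised by Ochoa Rivera and Tewari (2024a). Our bounds are non-asymptotic, apply to arbitrary pools of arms, and match up to a remainder of optimal order. Asymptotic optimality for reusable arms follows as a corollary. With single-use arms, an optimal sampling rule must depend on the confidence level: the best rule that ignores it loses a factor of exactly $e$ in the worst case. We also prove first-order matching bounds for logistic rewards.

## 1 Introduction

In the Thresholding Bandit Problem (Locatelli et al., 2016), a learner must decide which arms have mean above a threshold $\rho$. Arms within $\epsilon$ of the threshold may be labelled either way, and the answer may be wrong with probability at most $\delta$.

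Ochoa Rivera and Tewari (2024a) studied this problem when the means are linear in known features. Their main theorem states that a Track-and-Stop algorithm satisfies $\limsup_{\delta\to0}\mathbb E[\tau]/\log(1/\delta)\lesssim T^\star_\theta$ at unit noise variance. Here $\tau$ is the number of pulls and $T_\theta^\star$ is the constant in their lower bound. The theorem needs every arm to be available arbitrarily often. Motivated by scientific discovery, they close by asking about arms that can be sampled only once, about generalized linear models, and about the two together.

A limited supply changes the problem. Informative arms run out, so there are no fixed optimal proportions to track, and forced exploration by repeating a basis is impossible. The sample complexity need not even be linear in $\log(1/\delta)$.

### 1.1 Contributions

Write $\ell=\log(1/\delta)$ and let $K$ be the number of arms. Let $N_\theta(s)$ be the least (fractional) number of arms that carry information $s$ against every parameter under which the correct labelling would be wrong. It is defined in Section 3.1.

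- If $N_\theta(\ell)<\infty$, every correct strategy has $\mathbb E[\tau]\ge N_\theta(\ell-3\sqrt\ell)$ (Theorem 3.2). We give an algorithm with
$$\mathbb E[\tau]\le N_\theta\big(\ell+C'\sqrt{\ell\log K}+C'\log K\big),\tag{1}$$
where $C'$ depends only on the dimension and the largest gap (Theorem 4.7). No distributional or conditioning assumption is made on the features.
- The term $\sqrt{\ell\log K}$ cannot be improved beyond a constant factor (Proposition 3.3).
- For reusable arms we obtain $\mathbb E[\tau]\le T_\theta^\star\ell+O(\sqrt{\ell\log\ell})$ (Corollary 4.8). This is the theorem quoted above, with leading constant one and a remainder.
- Track-and-Stop samples without looking at $\delta$. With single-use arms, every such sampling rule loses a factor arbitrarily close to $e$ on some pools, and the factor $e$ is attainable on all pools (Theorems 3.4 and 4.9).
- For logistic rewards and single-use arms, we prove bounds that match to first order (Theorem 5.1).

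### 1.2 Related work

Soare et al. (2014) connected pure exploration in linear bandits with experimental design. Track-and-Stop is due to Garivier and Kaufmann (2016), and its linear version to Jedra and Proutière (2020). Degenne et al. (2020) attained the exact asymptotic constant for linear problems with one correct answer, and Degenne and Koolen (2019) treated multiple correct answers. We therefore do not claim the leading constant for reusable arms as new. Finite-confidence guarantees were given by Mason et al. (2022) for level sets and by Poiani et al. (2025) for Track-and-Stop. Ochoa Rivera and Tewari (2024b) studied logistic rewards, and Degenne and Serré (2026) found the asymptotic constant in very general models. All these works assume an unlimited supply of each arm.

Single-use arms are standard in active search (Garnett et al., 2012) and adaptive sampling for discovery (Xu et al., 2022), where the objective is cumulative reward. The closest fixed-confidence work we know is Camilleri et al. (2021). They identify a best arm by selecting from an i.i.d. stream, which also constrains the design, and their bounds match up to constant and logarithmic factors. We know of no earlier result with the exact constant for a finite pool.

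Several of our tools are borrowed. The change of measure in Theorem 3.2(a) follows Hoeffding (1960). Lemma 4.1 is the argument of Kiefer and Wolfowitz (1960) for designs with bounded density (Fedorov, 1989). The rounding in Lemma 4.4 is standard; see Wang et al. (2017). Random parts of geometrically growing size, with shrinking safety margins, appear in online linear programming (Agrawal et al., 2014). The constant $e$, and the doubling and duality arguments that produce it, come from online bidding (Chrobak et al., 2008). Our contribution there is to show that online bidding governs thresholding with limited supply.

## 2 Problem Formulation

A *pool* consists of $K\ge2$ arms with nonzero features $x_1,\dots,x_K$ that span $\mathbb R^d$. In round $t$ the learner pulls an arm $a_t$ not pulled before and observes $x_{a_t}^\top\theta+\xi_t$. The parameter $\theta\in\mathbb R^d$ is unknown and the $\xi_t$ are independent $\mathcal N(0,1)$. Any other known variance reduces to this case by rescaling. Features may coincide, so the model includes arbitrary finite supplies of each arm.

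A strategy consists of a possibly randomized sampling rule, a stopping time $\tau\le K$, and a decision. A finite pool may be too small to settle the question, so a strategy that has pulled all $K$ arms may abstain. Otherwise it returns a set $\phi$ of arms.

Fix $\rho\in\mathbb R$, $\epsilon\ge0$ and $\delta\in(0,1/3]$, and let $\Pi_\rho(\theta)=\{a:x_a^\top\theta>\rho\}$.

**Definition 2.1.** A set $\phi$ is *correct for $\theta$* if $\Pi_{\rho+\epsilon}(\theta)\subseteq\phi\subseteq\Pi_{\rho-\epsilon}(\theta)$, and *wrong* otherwise. A strategy is *$(\epsilon,\delta)$-correct* if, under every $\theta$, it returns a wrong set with probability at most $\delta$.

The gaps are $\Delta_a(\theta)=|x_a^\top\theta-\rho|+\epsilon$. At the true parameter we write $\Delta_a$, and $\Delta_{\max}=\max_a\Delta_a$. Statements about sample complexity assume that every $\Delta_a$ is positive, which is automatic if $\epsilon>0$. We put
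$$\ell=\log(1/\delta),\qquad V_t=\sum_{i\le t}x_{a_i}x_{a_i}^\top,\qquad S_t=\sum_{i\le t}\xi_ix_{a_i}.$$
Let $\Phi$ be the standard normal distribution function and $z_\delta=\Phi^{-1}(1-\delta)$. Unless stated otherwise, $C$ is a universal constant that may change from line to line.

## 3 Sample Complexity Lower Bound

### 3.1 Geometric Intuition

An *allocation* is a vector $n\in[0,1]^K$. Its mass is $|n|=\sum_an_a$ and its design matrix is $V(n)=\sum_an_ax_ax_a^\top$. Define
$$\psi(\theta,n)=\min_a\frac{\Delta_a(\theta)^2}{2\|x_a\|^2_{V(n)^{-1}}},\qquad N_\theta(s)=\min\{|n|:\ n\in[0,1]^K,\ \psi(\theta,n)\ge s\},$$
with $\psi=0$ if $V(n)$ is singular, and $\min\emptyset=\infty$.

The inequality $\psi(\theta,n)\ge s>0$ says that the ellipsoid $\{h:\frac12\|h\|_{V(n)}^2\le s\}$ fits inside the polytope $\{h:|x_a^\top h|\le\Delta_a\text{ for all }a\}$. We write $\mathcal D$ for the complement of this polytope.

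For reusable arms the cube is replaced by $[0,\infty)^K$. Then $N_\theta(s)=T_\theta^\star s$, with the constant $T_\theta^\star$ of Ochoa Rivera and Tewari (2024a). For single-use arms $N_\theta$ can grow much faster. Take $d=1$, $\rho=\epsilon=0$, $\theta=1$, $x_a=a^{-1/4}$ and $K=\lceil\ell^3\rceil$. Then $T_\theta^\star\ell=2\ell$, but $N_\theta(\ell)\sim\ell^2$, and our results show that the optimal sample complexity is $(1+o(1))\ell^2$.

**Lemma 3.1.**

(i) $\psi(\theta,n)=\inf_{h\in\mathcal D}\frac12\|h\|^2_{V(n)}$. Hence $V(n)\succeq\sum_ic_iV(n^i)$ with $c_i\ge0$ implies $\psi(\theta,n)\ge\sum_ic_i\psi(\theta,n^i)$.

(ii) If $h\in\mathcal D$, no set is correct for both $\theta+h$ and $\theta-h$.

(iii) For $s,s'\ge0$ and $c\ge1$,
$$N_\theta(s)+N_\theta(s')\le N_\theta(s+s'),\qquad cN_\theta(s)\le N_\theta(cs),\qquad N_\theta(s)\ge 2s/\Delta_{\max}^2 .$$

*Proof.* For invertible $V(n)$, the formula in (i) is Cauchy–Schwarz. For singular $V(n)$, a large multiple of a null vector lies in $\mathcal D$.

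For (ii), take $a$ with $|x_a^\top h|>\Delta_a$. Its mean exceeds $\rho+\epsilon$ under one of the two parameters and is below $\rho-\epsilon$ under the other.

Scaling an allocation gives $N_\theta(\alpha s)\le\alpha N_\theta(s)$ for $\alpha\in(0,1]$, which implies the first two claims in (iii). The third follows from $\sum_an_a\|x_a\|^2_{V(n)^{-1}}=d\ge1$. ∎

### 3.2 Lower bound

**Theorem 3.2.** Consider any $(\epsilon,\delta)$-correct strategy, and let $\bar n_a$ be the probability under $\theta$ that it pulls arm $a$.

(a) If $N_\theta(\ell)<\infty$, then $\psi(\theta,\bar n)\ge\ell-3\sqrt\ell$. In particular,
$$\mathbb E_\theta[\tau]\ge N_\theta(\ell-3\sqrt\ell).$$

(b) For every $v>0$, the probability under $\theta$ of returning a set after fewer than $N_\theta(\ell-2v)$ pulls is at most $2\ell/v^2+2e^{-v}$.

*Proof.* Let $G$ be the event that a set is returned. For $h\in\mathcal D$ put $Y_h=|h^\top S_\tau|+\frac12\|h\|^2_{V_\tau}$. At time $\tau$, the likelihood ratio of $\theta\pm h$ to $\theta$ is $\exp(\pm h^\top S_\tau-\frac12\|h\|_{V_\tau}^2)\ge e^{-Y_h}$. By Lemma 3.1(ii), any returned set is wrong for one of these two parameters. Hence
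$$\mathbb E_\theta[\mathbf 1_Ge^{-Y_h}]\le2\delta.\tag{2}$$

(a) Outside $G$ all arms have been pulled, so $N_\theta(\ell)<\infty$ gives $Y_h\ge\ell$. Thus $\mathbb E_\theta e^{-Y_h}\le3\delta$, and Jensen's inequality gives $\mathbb E_\theta Y_h\ge\ell-\log3$.

Let $u=\frac12\|h\|^2_{V(\bar n)}$. We have $\mathbb E_\theta V_\tau=V(\bar n)$ and, by optional stopping, $\mathbb E_\theta(h^\top S_\tau)^2=2u$. Therefore $u+\sqrt{2u}\ge\ell-\log3$. Either $u>\ell$, or $u\ge\ell-\log3-\sqrt{2\ell}\ge\ell-3\sqrt\ell$. Take the infimum over $h$ and note that $|\bar n|=\mathbb E_\theta[\tau]$.

(b) We may assume $s=\ell-2v>0$. Let $t\le K$ be the largest integer below $N_\theta(s)$. On the compact convex set of allocations of mass at most $t$, the maximum of $\psi(\theta,\cdot)$ is below $s$. Apply the minimax theorem to this set and the convex hull of $\{hh^\top:h\in\mathcal D\}$. It gives a finitely supported distribution $q$ on $\mathcal D$ such that
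$$\sum_hq_h\tfrac12\|h\|^2_{V(n)}\le s\quad\text{whenever }|n|\le t.$$
The variable $X=\sum_hq_h|h^\top S_{\tau\wedge t}|$ satisfies $\mathbb E_\theta X^2\le2s$, so $\mathbb P_\theta(X>v)\le2\ell/v^2$. Averaging (2) over $q$ and using Jensen's inequality gives $e^{-s-v}\,\mathbb P_\theta(G,\tau\le t,X\le v)\le2\delta$. Add the two bounds. ∎

The proof of (a) also applies to reusable arms, where it gives $\mathbb E_\theta[\tau]\ge T^\star_\theta(\ell-3\sqrt\ell)$. Theorem 3.2 of Ochoa Rivera and Tewari (2024a) states the bound $T_\theta^\star\log(1/2\delta)$, but its proof covers only arms outside the $\epsilon$-band, and the bound can fail inside the band. For one reusable arm $x=1$, comparing the mean of $\lceil z_\delta^2/\epsilon^2\rceil$ rewards with $\rho$ is $(\epsilon,\delta)$-correct. At $\theta=\rho$ we have $T_\theta^\star=2/\epsilon^2$, while $z_\delta^2<2\log(1/2\delta)$.

If the informative arms give an inconclusive sample, they cannot be sampled again. This rare event can dominate the expectation, and it is the reason for $\log K$ in (1).

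**Proposition 3.3.** Let $d=1$, $\rho=0$, $\epsilon=1$ and $\theta=2$. For all sufficiently small $\delta$ and all $K$ with $\ell^8\le K\le1/\delta$, there is a pool of $K$ arms with $\Delta_{\max}=3$ such that
$$N_\theta\big(\ell+\sqrt{\ell\log K}\big)\le\ell\le K^{1/8},$$
while every $(\epsilon,\delta)$-correct strategy has $\mathbb E_\theta[\tau]\ge K^{1/3}$.

*Proof.* Put $s=\ell+\sqrt{\ell\log K}\le2\ell$. Give the first $m=\lceil2s/9\rceil$ arms the feature $1$, and the others the feature $\ell/\sqrt K$. Then $\psi(\theta,n)=9V(n)/2$, so $N_\theta(s)\le m\le\ell$.

Let $t=\lfloor K/\ell^2\rfloor<K$. The first $t$ rounds of any strategy can be simulated from $m$ rewards of the first kind and $t$ of the second. Their total Fisher information is at most $m+1$. Including arm 1 is wrong for the parameter $-1$, and excluding it is wrong for $\theta=2$. The Neyman–Pearson lemma therefore gives
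$$\mathbb P_\theta(\tau\le t)\le\Phi\big(3\sqrt{m+1}-z_\delta\big)+\delta .$$
As $\delta\to0$, we have $z_\delta=\sqrt{2\ell}-o(1)$ and $3\sqrt{m+1}\le\sqrt{2\ell}+\sqrt{(\log K)/2}+o(1)$. Hence $\mathbb P_\theta(\tau>t)\ge K^{-1/4-o(1)}$. Since $K/\ell^2\ge K^{3/4}$, we get $\mathbb E_\theta[\tau]\ge K^{1/2-o(1)}$. ∎

The whole pool in this example has information of order $\ell^2$, which suffices under every parameter. The effect is thus not caused by our convention on abstention.

### 3.3 Sampling rules that ignore the confidence level

For reusable arms, one direction of allocation is optimal at every level $s$. For single-use arms, the best purchase at one level may be useless at the next.

**Theorem 3.4.** For every $\epsilon\ge0$ and $\eta>0$ there are $d$, $\rho$, $\theta$, a number $\zeta>0$ and numbers $f_1,\dots,f_d\in[1,2]$ with the following property. For arbitrarily large $L$ there is a pool of $O(L)$ arms, with features in a finite set independent of $L$, on which any $(\epsilon,\delta_j)$-correct strategies for $\delta_j=e^{-f_jL}$, $j\le d$, that share one sampling rule satisfy
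$$\mathbb E_\theta[\tau_j]\ge(e-\eta)\,N_\theta\big((1+\zeta)\log(1/\delta_j)\big)\quad\text{for some }j .$$

On these pools, (1) is at most $N_\theta((1+\zeta)\log(1/\delta_j))$ for large $L$. The loss therefore comes from ignoring $\delta$. It persists even if the sampling rule knows $\theta$.

*Proof.* **Step 1: the pool.** Fix an integer $M\ge2$ and put
$$\gamma=1/M,\qquad d=M^2,\qquad p_j=e^{\gamma j},\qquad f_j=\sum_{i=0}^j\gamma^i .$$
Let $L$ be a multiple of $Md$, and let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. The pool contains:

- for each $j$, $\gamma L/d$ *strong* arms with feature $\sqrt{df_{j-1}/\gamma}\,\mathbf e_j$;
- for each $k\le d$ and each choice of signs, $\lceil3p_kL\rceil$ arms of *type $k$* with feature $p_k^{-1/2}\sum_{j\le k}\pm\gamma^{j/2}\mathbf e_j$;
- for each $j$, one arm with feature $\kappa\mathbf e_j$.

Choose $\kappa>\epsilon$ different from the coordinate sum of every feature in the first two groups. Set $\theta=(R/\kappa)(1,\dots,1)$ and $\rho=R-\sqrt2\kappa+\epsilon$. Arms in the third group have gap $\sqrt2\kappa$. For a large enough constant $R$, all other arms have $\Delta_a\ge\sqrt2\|x_a\|$. Since $(V^{-1})_{jj}\ge1/V_{jj}$,
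$$\psi(\theta,n)\le\min_jV(n)_{jj},\quad\text{with equality if }V(n)\text{ is diagonal}.\tag{3}$$

**Step 2: the cost of one level.** Fix $j$. Take all strong arms, spread mass $p_jL/(1-\gamma)$ evenly over type $j$, and spread a further mass $\gamma L$ evenly over type $d$. This is an allocation with a diagonal design matrix.

The strong arms contribute $f_{i-1}L$ to entry $i$, which is at least $f_jL$ if $i>j$. If $i\le j$, type $j$ adds $\gamma^iL/(1-\gamma)$, which also brings the entry to at least $f_jL$. The last part adds at least $2\zeta L$ to every entry, where $\zeta=\gamma^{d+1}/(2p_d)$. Hence
$$N_\theta\big((1+\zeta)f_jL\big)\le(1+4\gamma)p_jL.\tag{4}$$

**Step 3: nested allocations.** Run the strategies on the same sample path. Stop at $\tau_j'=\min_{k\ge j}\tau_k$ and take the decision of a strategy that attains the minimum. This is $(\epsilon,d\delta_j)$-correct, and its vector $\bar n^j$ of pull probabilities is nondecreasing in $j$.

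Write $y_k^jp_kL$ for the mass that $\bar n^j$ gives to type $k$. Theorem 3.2(a) and (3) give
$$f_jL-O(\sqrt L)\le V(\bar n^j)_{jj}\le f_{j-1}L+\kappa^2+\gamma^jL\sum_{k\ge j}y_k^j .$$
Thus $\sum_{k\ge j}y_k^j\ge1-o(1)$ as $L\to\infty$. Also $\mathbb E_\theta[\tau_j]\ge c_jL$, where $c_j=\sum_kp_ky_k^j$.

**Step 4: averaging over levels.** Let $g_{ik}=y_k^i-y_k^{i-1}\ge0$, with $y^0=0$. Summing the constraints of Step 3 over $j$ gives $\sum_{i\le k}(k-i+1)g_{ik}\ge d-o(1)$.

Let $\omega_j=1/p_j-1/p_{j+1}$ for $j<d$, and $\omega_d=1/p_d$. Using $e^x\ge ex$,
$$\sum_j\omega_jc_j=\sum_{i,k}g_{ik}\frac{p_k}{p_i}\ge e^{1-\gamma}\gamma\sum_{i\le k}(k-i+1)g_{ik}\ge e^{1-\gamma}M-o(1).$$
On the other hand, $\sum_j\omega_jp_j\le M+1$. So some $j$ has $c_j/p_j\ge e^{1-\gamma}/(1+\gamma)-o(1)$. Compare with (4), taking first $M$ and then $L$ large. ∎

## 4 Algorithm

Our algorithm splits the pool at random into parts of geometrically growing size. In each part it buys the cheapest allocation that, by an optimistic estimate, supplies that part's share of the required information. An optimal allocation for the whole pool, restricted to the part, is one of the candidates. The total purchase therefore costs no more than that optimal allocation, however steep $N_\theta$ is.

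Throughout, $H\ge\max\{2,d\}$ is a tuning parameter, with default value $H=K$. Put
$$r=6d\log H,\qquad B=(d+\Delta_{\max}^2)\log H .$$
The algorithm does not need to know $B$. All results of this section also hold for conditionally 1-sub-Gaussian noise. Proofs are in the Appendix.

### 4.1 Least-squares estimator

For $m>0$, let $w(m)$ maximize $\det V(n)$ over allocations of mass at most $m$. These allocations replace forced exploration.

**Lemma 4.1.** If $|n|\le m$, then $\operatorname{tr}\big(V(w(m))^{-1}V(n)\big)\le d$. In particular, $V(n)\preceq d\,V(w(m))$.

Let $W=V(w(1))$, and call a time $t$ *admissible* if $V_t\succeq W$. At such times the least-squares estimator is $\hat\theta_t=\theta+V_t^{-1}S_t$. Define
$$\beta(t,\delta)=\Big(1+\frac1H\Big)\Big(\log\frac1\delta+\frac d2\log(1+Ht)\Big).$$

**Lemma 4.2.** Under any sampling rule, with probability at least $1-\delta$, both of the following hold:

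- $\frac12\|S_t\|^2_{(V_t+W/H)^{-1}}\le\beta(t,\delta)$ for all $t$;
- $\frac12\|\hat\theta_t-\theta\|^2_{V_t}\le\beta(t,\delta)$ for all admissible $t$.

Let $\psi_t$ and $Z_t$ be the values of $\psi(\theta,\cdot)$ and $\psi(\hat\theta_t,\cdot)$ at the indicator of the arms pulled by time $t$. The sequence $\psi_t$ is nondecreasing.

**Lemma 4.3.** There is an event $\mathcal E$ of probability at least $1-H^{-2}$ on which, for all admissible $t\le H$,
$$|\sqrt{Z_t}-\sqrt{\psi_t}|\le\sqrt r .$$
If moreover $\sqrt{r/\psi_t}\le u\le1$, then $|\Delta_a(\hat\theta_t)-\Delta_a|\le u\Delta_a$ for all $a$, and for all allocations $n$,
$$(1-u)^2\psi(\theta,n)\le\psi(\hat\theta_t,n)\le(1+u)^2\psi(\theta,n).$$

### 4.2 Sampling Rule

**Lemma 4.4.** Every allocation $n$ has a set $F\subseteq\operatorname{supp}(n)$ with $V(\mathbf 1_F)\succeq V(n)$ and $|F|\le|n|+d(d+1)/2$.

To *play* $n$ is to pull those arms of such a set $F$ that have not been pulled yet. Write $n_P$ for the allocation equal to $n$ on a set $P$ and zero elsewhere.

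**Lemma 4.5.** Let $\psi(\theta,n)\ge s>0$ and $b\ge5B$. Let $P$ contain each arm independently with probability $\alpha$. With probability at least $1-H^{-4}$,
$$\psi(\theta,n_P)\ge\alpha s-\sqrt{b\alpha s}.$$

This lemma uses a feature of thresholding. Every arm must itself be labelled, so no arm has large leverage in an informative allocation.

### 4.3 Stopping Rule

We stop at the first admissible time with
$$Z_t>\beta(t,\delta)\tag{5}$$
and return $\Pi_\rho(\hat\theta_t)$. If (5) has not held by time $K$, we abstain.

**Lemma 4.6.** With any sampling rule, this strategy is $(\epsilon,\delta)$-correct.

### 4.4 Sample complexity analysis

**Algorithm 1 (Split-and-Stop).** The inputs are the pool, $\rho$, $\epsilon$, $\delta$ and $H$. Rule (5) is checked after every pull.

1. *Pilot.* For $j=0,1,\dots$, play $w(2^j)$. End the pilot after the first round at whose end
$$Z_t\ge289\,b_t,\qquad b_t=6\big(d+\max_a\Delta_a(\hat\theta_t)^2\big)\log H .$$
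Let $b$ be the final value of $b_t$.
2. *Split.* Set $s=\big(\sqrt{\beta(H,\delta)}+24\sqrt b\big)^2$. Let $J\ge1$ be the largest integer with $s/(2^J-1)\ge324b$, and let $s_k=2^{k-1}s/(2^J-1)$. Assign every arm, pulled or not, independently to one of $P_1,\dots,P_J$, choosing $P_k$ with probability $s_k/s$.
3. *Stages.* For $k=1,\dots,J$, take the current estimate $\hat\theta_t$ and play an allocation $n^k$ of least mass subject to
$$\operatorname{supp}(n)\subseteq P_k,\qquad\psi(\hat\theta_t,n)\ge s_k-5\sqrt{bs_k}.$$
4. If a stage is infeasible, or all stages have ended, pull the remaining arms in any order.

Each optimization in the algorithm is a convex program.

**Theorem 4.7 (main theorem).** Algorithm 1 is $(\epsilon,\delta)$-correct. There is a universal constant $C$ such that the following holds for every pool and every $\theta$ with positive gaps. Let
$$\bar N=N_\theta\big(\ell+C\sqrt{\ell B}+CdB\big)+Cd^2\log H .$$

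(a) If $\bar N\le H$, then with probability at least $1-2H^{-2}$ the algorithm returns a set within $\bar N$ pulls.

(b) If $H=K$, then $\mathbb E_\theta[\tau]\le\bar N+1$.

Lemma 3.1(iii) moves the additive terms inside $N_\theta$, which gives (1). Suppose that $\Delta_{\max}$ is bounded, $d^2\log K=o(\ell)$ and $N_\theta(\ell)<\infty$. Then the optimal expected sample complexity lies between $N_\theta((1-o(1))\ell)$ and $N_\theta((1+o(1))\ell)$, uniformly over pools and however small the gaps are. Part (a) and Theorem 3.2(b) do not involve $K$, so they also cover very large pools.

**Corollary 4.8.** For reusable arms there is an $(\epsilon,\delta)$-correct strategy such that, at every $\theta$ with positive gaps, $\tau<\infty$ almost surely and, as $\delta\to0$,
$$T_\theta^\star(\ell-3\sqrt\ell)\le\mathbb E_\theta[\tau]\le T_\theta^\star\ell+O\big(\sqrt{\ell\log\ell}\big).$$

The next result shows that the constant in Theorem 3.4 is exact.

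**Theorem 4.9.** Let $H=K$ and $\eta>0$. There is a sampling rule that does not depend on $\delta$ and that, with rule (5), satisfies for every $\delta$
$$\mathbb E_\theta[\tau]\le e\,N_\theta\big((1+\eta)\ell+C_\eta dB\big)+C_\eta d^2\log K .$$
The constant $C_\eta$ depends only on $\eta$.

## 5 Logistic Rewards

Suppose now that arm $a$ gives a Bernoulli reward with mean $\mu(x_a^\top\theta)$, where $\mu(u)=1/(1+e^{-u})$. The parameter lies in $\Theta=\{\theta:\max_a|x_a^\top\theta|\le R\}$, with $R$ known. Definition 2.1 is imposed for $\theta\in\Theta$. We exclude the trivial case in which one set is correct on all of $\Theta$.

For a set $F$ of arms, let $\mathrm{KL}_F(\theta,\theta')$ be the Kullback–Leibler divergence between the laws of their rewards. Define
$$\Psi(\theta,F)=\max_\phi\ \inf_{\theta'\in\Theta:\ \phi\text{ wrong for }\theta'}\mathrm{KL}_F(\theta,\theta'),\qquad \widetilde N_\theta(s)=\min\{|F|:\Psi(\theta,F)\ge s\}.$$

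**Theorem 5.1.** Let $r=6d\log K$. There is a constant $C$, depending only on $R$, such that the following hold for all $\theta\in\Theta$.

(a) If $\widetilde N_\theta(\ell)<\infty$, every $(\epsilon,\delta)$-correct strategy has $\mathbb E_\theta[\tau]\ge\widetilde N_\theta(\ell-C\sqrt{\ell r}-Cr)-1$.

(b) For each $\eta\in(0,1)$ there is an $(\epsilon,\delta)$-correct strategy, not depending on $\theta$, with
$$\mathbb E_\theta[\tau]\le(1+4\eta)\,\widetilde N_\theta\Big(\big(\sqrt\ell+C\sqrt{dr/\eta}\big)^2\Big)+Cd^2\log K .$$

If $d^2\log K=o(\ell)$ and $\eta\to0$ slowly, both bounds have the form $(1+o(1))\widetilde N_\theta((1+o(1))\ell)$.

## 6 Summary and discussion

With single-use arms, the convex function $N_\theta$ replaces the linear expression $T^\star_\theta\log(1/\delta)$. One algorithm attains it on every pool, up to a shift of its argument whose order is optimal in $\delta$ and $K$. Sampling without knowledge of $\delta$ is free to first order for reusable arms, but here it costs a factor $e$ in the worst case.

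We have not optimized the dependence of the remainder on $d$ and $\Delta_{\max}$, and we do not claim that the logistic remainder is sharp. The construction in Theorem 3.4 approaches $e$ only as $d$ grows, and the best factor in a fixed dimension remains open.

## Appendix

We use two published inequalities.

**Self-normalized bound** (Abbasi-Yadkori et al., 2011, Theorem 1). Suppose the noise is conditionally 1-sub-Gaussian and $U\succ0$ is fixed. With probability at least $1-\delta$, for all $t$,
$$\|S_t\|^2_{(V_t+U)^{-1}}\le2\log(1/\delta)+\log\det(I+U^{-1}V_t).$$

**Matrix Chernoff bound** (Tropp, 2012, Section 5). Let $X_a$ be independent $d\times d$ matrices with $0\preceq X_a\preceq\lambda I$ and $\sum_a\mathbb EX_a=\alpha I$. For $u\in[0,1]$,
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_aX_a\Big)\le(1-u)\alpha\Big)\le d\,e^{-u^2\alpha/(2\lambda)}.$$

### Proofs of the lemmas

**Lemma 4.1.** The matrix $V(w(m))$ is invertible because the features span $\mathbb R^d$. The derivative of $\log\det V(\cdot)$ at $w(m)$ in the direction $n-w(m)$ is $\operatorname{tr}(V(w(m))^{-1}V(n))-d$. By optimality it is nonpositive. ∎

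**Lemma 4.2.** Apply the self-normalized bound with $U=W/H$. Lemma 4.1 gives $\|x_a\|^2_{W^{-1}}\le d$ for every arm, so $\operatorname{tr}(U^{-1}V_t)\le dHt$. The AM–GM inequality then gives $\det(I+U^{-1}V_t)\le(1+Ht)^d$. This proves the first claim even without the factor $1+1/H$. At admissible times $V_t+U\preceq(1+1/H)V_t$, which gives the second. ∎

**Lemma 4.3.** Let $\mathcal E$ be the event of Lemma 4.2 at confidence $H^{-2}$. For $t\le H$ we have $\beta(t,H^{-2})\le r$, so
$$|\Delta_a(\hat\theta_t)-\Delta_a|\le|x_a^\top(\hat\theta_t-\theta)|\le\sqrt{2r}\,\|x_a\|_{V_t^{-1}} .$$
Dividing by $\sqrt2\|x_a\|_{V_t^{-1}}$ and taking minima over $a$ gives the first claim. The others follow from $\|x_a\|_{V_t^{-1}}\le\Delta_a/\sqrt{2\psi_t}$. ∎

**Lemma 4.4.** Minimize $|n'|$ over allocations supported in $\operatorname{supp}(n)$ with $V(n')=V(n)$. This linear program has $d(d+1)/2$ equality constraints, so an optimal vertex has at most that many fractional coordinates. Let $F$ be its support. ∎

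**Lemma 4.5.** We may assume $u=\sqrt{b/(\alpha s)}<1$. Let $V=V(n)$ and $X_a=\mathbf 1\{a\in P\}\,n_aV^{-1/2}x_ax_a^\top V^{-1/2}$. Then $\sum_a\mathbb EX_a=\alpha I$. Since $\psi(\theta,n)\ge s$, we have $\|X_a\|\le\|x_a\|^2_{V^{-1}}\le\Delta_{\max}^2/(2s)$. By the matrix Chernoff bound, $V(n_P)\succeq(1-u)\alpha V$ except with probability $de^{-b/\Delta_{\max}^2}\le H^{-4}$. Apply Lemma 3.1(i). ∎

**Lemma 4.6.** On the event of Lemma 4.2, rule (5) implies, for every arm,
$$|x_a^\top(\hat\theta_t-\theta)|\le\sqrt{2\beta(t,\delta)}\,\|x_a\|_{V_t^{-1}}<|x_a^\top\hat\theta_t-\rho|+\epsilon .$$
So every returned arm has mean above $\rho-\epsilon$, and every other arm has mean below $\rho+\epsilon$. ∎

We also record the cost of a pilot. By Lemma 4.4, playing $w(1),w(2),w(4),\dots$ up to the first round with $2^j\ge m$ takes at most
$$4m+Cd^2\log(2+m)\tag{6}$$
pulls. If $m=N_\theta(dv)$, then $\psi_t\ge v$ afterwards, by Lemmas 4.1 and 3.1(i).

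### Proof of Theorem 4.7

Correctness is Lemma 4.6. Part (b) is trivial if $\bar N>K$. Otherwise it follows from (a) and $\tau\le K$.

For (a), assume $\bar N\le H$ and work on $\mathcal E$. We let the sampling rule run and show that (5) holds by time $\bar N$. Whenever we invoke Lemma 4.3, the number of pulls so far will already have been bounded by a part of the total in Step 4, and hence by $H$.

By Lemma 3.1(iii), $\ell\le\Delta_{\max}^2H/2$. Therefore
$$\beta:=\beta(H,\delta)\le\ell+\ell/H+r\le\ell+7B.\tag{7}$$

**Step 1: the pilot.** Note that $r\le b_t$ and $r\le6B$. Whenever $\psi_t\ge256r$, Lemma 4.3 with $u=1/16$ gives $5B\le b_t\le7B$.

Let $v=18^2\cdot7B$. If $\psi_t\ge v$, then $\sqrt{Z_t}\ge18\sqrt{7B}-\sqrt r\ge17\sqrt{b_t}$. By (6), the pilot therefore ends within $4N_\theta(dv)+Cd^2\log H$ pulls. When it ends, $\sqrt{\psi_t}\ge17\sqrt b-\sqrt r\ge16\sqrt b$. Hence
$$\psi_t\ge256b,\qquad5B\le b\le7B,\qquad s\le\big(\sqrt\ell+25\sqrt{7B}\big)^2 .$$
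In particular $N_\theta(s)\le H$, so $s\le\Delta_{\max}^2H/2$. Together with $2^J-1\le s/(324b)$, this gives $2^J\le H$. The maximality of $J$ gives $324b\le s_1<972b$.

**Step 2: the split.** Condition on the pilot, and let $n^\star$ attain $N_\theta(s)$. By Lemma 4.5, except with probability $JH^{-4}\le H^{-2}$,
$$\psi(\theta,n^\star_{P_k})\ge(1-u_k)s_k\quad\text{for all }k,\qquad\text{where }u_k=\sqrt{b/s_k}\le1/18.\tag{8}$$
Assume this from now on.

**Step 3: the stages.** We show by induction that stage $k$ starts with $\psi_t\ge s_k/4$, that it is feasible, and that
$$|n^k|\le|n^\star_{P_k}|,\qquad\psi(\theta,n^k)\ge(1-9u_k)s_k.\tag{9}$$
The starting condition holds for $k=1$ because $256b>s_1/4$.

Suppose it holds for $k$. Then Lemma 4.3 applies with $u=2u_k$, and (8) gives
$$\psi(\hat\theta_t,n^\star_{P_k})\ge(1-2u_k)^2(1-u_k)s_k\ge(1-5u_k)s_k .$$
So $n^\star_{P_k}$ is feasible for stage $k$, which proves the first inequality in (9). The second follows from
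$$\psi(\theta,n^k)\ge\frac{\psi(\hat\theta_t,n^k)}{(1+2u_k)^2}\ge(1-4u_k)(1-5u_k)s_k .$$
After $n^k$ is played, $\psi_t\ge(1-9u_k)s_k\ge s_k/2$. This is the starting condition for stage $k+1$.

**Step 4: cost and stopping.** The sets $P_k$ partition the pool, so $\sum_k|n^k|\le|n^\star|=N_\theta(s)$. Rounding adds at most $d^2J$ pulls. By Lemma 3.1(iii), the pilot and the stages together use at most
$$N_\theta(s+4dv)+Cd^2\log H\le\bar N$$
pulls, provided the constant in $\bar N$ is large enough.

The rounded sets of different stages are disjoint, so at the end $V_t\succeq\sum_kV(n^k)$. Moreover $\sum_k\sqrt{s_k}\le\sqrt s/(\sqrt2-1)$. Lemma 3.1(i) and (9) now give
$$\psi_t\ge s-9\sqrt b\sum_k\sqrt{s_k}\ge\sqrt s\,\big(\sqrt s-22\sqrt b\big)\ge\big(\sqrt\beta+2\sqrt b\big)^2 .$$
By Lemma 4.3, $Z_t>\beta\ge\beta(t,\delta)$, so the algorithm has stopped. The excluded events have total probability at most $2H^{-2}$. ∎

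### Proof of Corollary 4.8

For $i=1,2,\dots$, form a fresh pool with $2^i\lceil\ell^2\rceil$ copies of each arm, and let $K_i$ be its size. Run Algorithm 1 on it with confidence $\delta2^{-i}$ and $H=K_i$. Move to run $i+1$ only after an abstention. The total error probability is at most $\delta$.

Fix $\theta$. In run $i$, the argument of $N_\theta$ in Theorem 4.7 is $O(\ell+i)$. For that pool, $N_\theta(s)=T_\theta^\star s$ whenever $T^\star_\theta s\le2^i\ell^2$. Hence Theorem 4.7(a) applies for all large $i$, which gives $\tau<\infty$ almost surely.

For small $\delta$ it applies for every $i$. The first run then has expected cost at most $T_\theta^\star\ell+O(\sqrt{\ell\log\ell})$. The later runs contribute at most $\sum_i2K_i^{-2}K_{i+1}=O(1)$. The lower bound was noted after Theorem 3.2. ∎

### Proof of Theorem 4.9

**The rule.** Fix an integer $M\ge10$. Play $w(1),w(2),w(4),\dots$ until a round ends with $Z_t\ge(M+1)^2r$. Then assign the arms independently and uniformly to $P_0,\dots,P_{M-1}$. For $i=0,1,\dots,\lceil M\log K\rceil+M$, play a maximizer of $\psi(\hat\theta_t,n)$ among allocations supported in $P_{i\bmod M}$ with $|n|\le e^{i/M}$. Finally, pull the remaining arms. None of this depends on $\delta$.

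**The good event.** Let $s=(1+12/M)\ell+5M^3B$ and $v=(M+2)^2r$. We may assume that $N_\theta(s)$ and $N_\theta(dv)$ are finite, since otherwise the bound obtained below is infinite. Then (7) holds.

On $\mathcal E$, the pilot costs at most $4N_\theta(dv)+Cd^2\log K$. Afterwards $\psi_t\ge M^2r$, so Lemma 4.3 applies with $u=1/M$.

Let $n^\star$ attain $N_\theta(s)$. A sum $X$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^{\lambda X}\le e^{(\lambda+\lambda^2)\mathbb EX}$ for $\lambda\in[0,1]$. Apply this with $\lambda=1/M$, and apply Lemma 4.5 with $b=5B$. Except with probability $2MK^{-4}$, every part $P$ satisfies
$$\psi(\theta,n^\star_P)\ge\Big(1-\frac1M\Big)\frac sM,\qquad|n^\star_P|\le T:=\min\Big\{K,\ \Big(1+\frac1M\Big)\frac{N_\theta(s)}M+4M\log K\Big\}.$$

**Stopping.** Let $i_0=\lceil M\log T\rceil$. The steps $i_0,\dots,i_0+M-1$ visit every part once, each with a budget of at least $T$. By Lemma 4.3, each plays an allocation with $\psi(\theta,n)\ge(1-1/M)^5s/M$. The parts are disjoint, so after these steps
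$$\psi_t\ge(1-5/M)s>(1+1/M)\beta+(1+M)r\ge\big(\sqrt\beta+\sqrt r\big)^2 .$$
Thus (5) holds.

**Cost.** The budgets of all steps so far sum to at most
$$\frac{e^{(i_0+M-1)/M}}{1-e^{-1/M}}\le e\,T(M+1)\le e\Big(1+\frac1M\Big)^2N_\theta(s)+CM^2\log K .$$
Rounding adds at most $CMd^2\log K$. The excluded events add at most $CM$ to the expectation. By Lemma 3.1(iii),
$$\mathbb E_\theta[\tau]\le e\,N_\theta\big((1+1/M)^2s+4dv\big)+CM^2d^2\log K .$$
Choose $M$ so that $(1+1/M)^2(1+12/M)\le1+\eta$. ∎

### Proof of Theorem 5.1

Constants here depend on $R$, and we take $H=K$.

**Step 1: divergences.** The divergence between Bernoulli laws with logits $u$ and $v$ is
$$(u-v)^2\int_0^1(1-y)\,\mu'(u+y(v-u))\,dy .$$
On $[-R,R]^2$ the integral is smooth and bounded away from zero. Hence $\mathrm{KL}_F(\theta,\theta')$ is within constant factors of $\|\theta-\theta'\|^2_{V(\mathbf 1_F)}$, and the square root of the one-arm divergence is Lipschitz in $u$. The triangle inequality in $\mathbb R^F$ gives
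$$\big|\sqrt{\Psi(\theta_1,F)}-\sqrt{\Psi(\theta_2,F)}\big|\le C\|\theta_1-\theta_2\|_{V(\mathbf 1_F)}.\tag{10}$$

Let $F_t$ be the set of arms pulled by time $t$, and let $\xi_t$ be the centred reward. The log-likelihood ratio of $\theta$ to $\theta'$ is $\Lambda_t(\theta')=\mathrm{KL}_{F_t}(\theta,\theta')+(\theta-\theta')^\top S_t$. We have $\|\theta-\theta'\|_W\le2R$. So, under any sampling rule, the first claim of Lemma 4.2 gives an event $\mathcal E'$ of probability at least $1-K^{-2}$ on which, for all $t$ and all $\theta'\in\Theta$,
$$\big|\Lambda_t(\theta')-\mathrm{KL}_{F_t}(\theta,\theta')\big|\le C\sqrt{r\big(1+\mathrm{KL}_{F_t}(\theta,\theta')\big)}.\tag{11}$$

**Step 2: a net.** Consider $\Theta$ and its intersections with the $2K$ half-spaces $\{x_a^\top\theta'>\rho+\epsilon\}$ and $\{x_a^\top\theta'\le\rho-\epsilon\}$. Each of these sets contains a $1/K$-net of itself, for the norm $\max_a|x_a^\top\cdot|$, with at most $(1+2RK)^d$ points. Let $\mathcal G$ be the union of these nets, so that $\log|\mathcal G|\le Cr$.

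A Bernoulli log-likelihood is 1-Lipschitz in the logit. Moving $\theta'$ to its net point therefore changes the total log-likelihood, and $\mathrm{KL}_F(\theta,\theta')$, by at most 1.

**Step 3: proof of (a).** Suppose the strategy returns $\phi$ with $\tau<\widetilde N_\theta(s)$, where $0<s\le\ell$. Then $\Psi(\theta,F_\tau)<s$. The parameters for which $\phi$ is wrong form a union of the half-spaces of Step 2. So there is $\theta'\in\mathcal G$ for which $\phi$ is wrong and $\mathrm{KL}_{F_\tau}(\theta,\theta')<s+1$. On $\mathcal E'$, (11) gives
$$\Lambda_\tau(\theta')\le s':=s+1+C\sqrt{r(s+2)} .$$
For each fixed $\theta'$, a change of measure gives
$$\mathbb P_\theta\big(\phi\text{ wrong for }\theta',\ \Lambda_\tau(\theta')\le s'\big)\le e^{s'}\delta .$$
Take $s=\ell-C\sqrt{\ell r}-Cr$ with $C$ large enough that $|\mathcal G|e^{s'}\delta\le K^{-2}$. If $s\le0$ there is nothing to prove. An abstention has $\tau=K\ge\widetilde N_\theta(s)$. Thus $\tau\ge\widetilde N_\theta(s)$ with probability at least $1-2K^{-2}$, which proves (a).

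**Step 4: the stopping rule for (b).** Let $\hat\theta_t$ maximize the likelihood over $\Theta$. Return $\phi$ as soon as the log-likelihood of $\hat\theta_t$ exceeds, by at least $\ell+1+\log|\mathcal G|$, that of every parameter in $\Theta$ for which $\phi$ is wrong.

If the returned set is wrong for $\theta$, then the martingale $|\mathcal G|^{-1}\sum_{\theta'\in\mathcal G}e^{-\Lambda_t(\theta')}$ has reached $1/\delta$. By Ville's inequality, the strategy is $(\epsilon,\delta)$-correct.

On $\mathcal E'$, (11) has two consequences. First, the rule fires once $\sqrt{\Psi(\theta,F_t)}\ge\sqrt\ell+C_1\sqrt r$, for a suitable $C_1$. Second, $\Lambda_t(\hat\theta_t)\le0$ implies $\|\hat\theta_t-\theta\|^2_{V_t}\le Cr$.

**Step 5: the sampling rule for (b).** In round $j=0,1,\dots$, play $w(2^j)$. If $|F|\le2^j/\eta$, then Lemma 4.1 applied to $\eta\mathbf 1_F$ gives $V(\mathbf 1_F)\preceq(d/\eta)V_t$. By (10), on $\mathcal E'$ all such sets satisfy
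$$\big|\sqrt{\Psi(\hat\theta_t,F)}-\sqrt{\Psi(\theta,F)}\big|\le\nu:=C_2\sqrt{dr/\eta}$$
for a suitable $C_2$. At the end of the round, look for a set with
$$|F|\le2^j/\eta,\qquad\sqrt{\Psi(\hat\theta_t,F)}\ge\sqrt\ell+C_1\sqrt r+\nu .$$
If one exists, pull the unpulled arms of a smallest such set, and then the rest of the pool. On $\mathcal E'$, the stopping rule has fired by the time $F$ has been pulled.

Let $m=\widetilde N_\theta\big((\sqrt\ell+C_1\sqrt r+2\nu)^2\big)$, which we may assume finite. On $\mathcal E'$, a set is found no later than the first round with $2^j\ge\eta m$. Its size is at most $m$: in that round by minimality, and in an earlier round because $2^j/\eta<m$. By (6), $\tau\le(1+4\eta)m+Cd^2\log K$ on $\mathcal E'$. The complement of $\mathcal E'$ adds at most $1/K$ to the expectation. ∎
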